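# Smallest Markov subbases of decomposable models for contingency tables

Claude

*Autonomous unpublished manuscript*

We study how many moves are needed to connect the fibers of a decomposable model when fibers with a marginal frequency equal to one, or equal to zero, are left out. If ones are excluded, a perfect matching in each nontrivial fiber of sample size two suffices, and it exactly minimizes both the number of moves and, among invariant sets, the number of orbits. For the exclusion of zeros we fix a chordal graph on $m$ variables, not complete, and let the common number $I$ of levels grow. A minimal Markov basis is then always too large by a factor of order at least $I^2$. If all cliques have size $\omega$, and $w$ variables lie in every clique, the least number of moves connecting all fibers with positive margins is $\Theta(I^{\max\{m,\,2m-2\omega+w\}})$, with no restriction on degrees. For an arbitrary chordal graph, moves of bounded degree and sufficiently large margins, the least number has the order of an integer power of $I$.

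## 1. Introduction

The Markov chain method of Diaconis and Sturmfels (1998) for exact conditional tests needs a set of moves connecting the tables with given margins. For decomposable models Dobra (2003) obtained a Markov basis of primitive moves from a clique tree. Hara, Aoki and Takemura (2010) described all minimal and all minimal invariant Markov bases of these models. A fiber of sample size two whose non-degenerate variables form $c$ connected components has $2^{c-1}$ elements. A minimal Markov basis spends $2^{c-1}-1$ moves on it, and a minimal invariant one spends $c-1$ orbits.

These numbers cannot be lowered if every fiber is to be connected. However, they are forced by tables with two observations, whose margins are full of zeros and ones. Our aim is to find out how much of a minimal basis is still needed when such margins are excluded.

Sets of moves connecting only some fibers are called Markov subbases (Chen, Dinwoodie and Sullivant (2006)). Diaconis, Eisenbud and Sturmfels (1998) analyzed them by primary decomposition. Fibers with positive margins were studied by Bunea and Besag (2000), Chen, Dinwoodie and Yoshida (2010), Rapallo and Yoshida (2010) and Kahle, Rauh and Sullivant (2014). For a decomposable model these are exactly the fibers on which the maximum likelihood estimate exists (Haberman (1974)). The works just cited examine given sets of simple moves. For instance, Kahle *et al.* (2014) use the quadratic moves of the global Markov property, which for a decomposable model already form a full Markov basis. For two-way tables a small subbasis can be read off from the theorem of Wilson (1974) on sliding puzzles (Example 2; see also Milojević (2022)). We know of no earlier determination of the smallest possible size for multiway decomposable models.

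Excluding ones saves less than half of the moves, but reduces the $c-1$ orbits to a single one. We find the exact optimum for all decomposable models and all numbers of levels (Theorem 1).

Excluding zeros saves much more. Fix a chordal graph on $m$ variables that is not complete, and give each variable $I$ levels. A minimal Markov basis has $\Theta(I^{2m-\kappa})$ moves, where $\kappa$ is the smallest size of a separator. We show that $O(I^{2m-\kappa-2})$ moves always connect the fibers with positive margins. When the cliques have equal size we find the exact order of the optimum over moves of all degrees (Theorem 4). This covers complete independence, trees and Markov chains of any order. The optimum can be as small as the square root of the size of a minimal Markov basis, up to a constant factor. For cliques of unequal size we prove that an integer exponent exists, for moves of bounded degree and sufficiently large margins, and we bound it on both sides (Theorem 5). We also show that, for cliques of equal size, invariant sets of primitive moves exceed the optimum by a factor of order at least $I^2$ (Theorem 6).

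Section 2 fixes notation and recalls known facts. Section 3 treats margins without ones and Section 4 treats margins without zeros. Section 5 lists open questions.

## 2. Preliminaries

Let $\Delta=\{1,\dots,m\}$ be the set of variables. Variable $\delta$ has levels $0,\dots,I_\delta-1$, where $I_\delta\ge2$. We write $\mathcal I$ for the set of cells, $\mathcal I_D$ for the set of marginal cells on $D\subset\Delta$, and $x_D$ for the restriction of a cell $x$ to $D$. We regard a table $\mathbf n$ as a list of cells, called its *records*, with one record for each observation. The table with the single record $x$ is $(x)$.

Let $\mathcal G$ be a chordal graph on $\Delta$ with maximal cliques $D_1,\dots,D_r$, where $r\ge2$. We call these simply cliques. The *margins* of a table are its marginal frequencies on the cliques, and a *fiber* is the set of tables with given margins.

A *move* is a nonzero integer array $\mathbf z=\mathbf z^+-\mathbf z^-$ with zero margins. Its positive and negative parts are its *halves*, and their common sample size is its *degree*. The support of each half has at least two cells, because a table supported on one cell is determined by its margins. Square-free moves of degree two are called *primitive*. Sets of moves are finite, and moves are counted up to sign. A set of moves is *invariant* if it is preserved by all permutations of the levels of each variable, and orbits refer to this action.

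Fix a clique tree rooted at $D_1$, with the cliques numbered so that parents precede children. Put $V_j=D_1\cup\dots\cup D_j$. For $j\ge2$ let $S_j$ be the intersection of $D_j$ with its parent, possibly empty. Let $B_j$ consist of the variables outside $S_j$ that lie in $D_j$ or in one of its descendants, and let $A_j=\Delta\setminus(S_j\cup B_j)$. Then $A_j$ and $B_j$ are nonempty, no clique meets both, and
$$S_j=D_j\cap V_{j-1},\qquad B_j\cap V_{j-1}=\varnothing .$$

A *$j$-swap* takes two records that agree on $S_j$ and exchanges their $B_j$-parts. Exchanging their $A_j$-parts gives the same table. If the records agree on $A_j$ or on $B_j$, the table is unchanged and the swap is *trivial*. The nontrivial swaps are primitive moves, and they form the Markov basis of Dobra (2003). We need this fact in the following form.

**Lemma 1.** (i) *Two tables of a fiber with the same $V_j$-marginal are connected by $l$-swaps with $l>j$. In particular, swaps connect every fiber.*

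(ii) *If a fiber has positive margins, every cell is a record of some table in it.*

**Proof.** (i) Suppose that the tables have the same $V_{l-1}$-marginal, and list their records so that the lists agree on $V_{l-1}$. Among the records with a given $S_l$-part, the two tables have the same multiset of $D_l$-parts. Hence $l$-swaps make the lists agree on $V_l$. Apply this for $l=j+1,\dots,r$.

(ii) Given a cell $x$, take a record that agrees with $x$ on $D_1$. For $l=2,\dots,r$, if it does not yet agree with $x$ on $D_l$, perform an $l$-swap with a record that does. □

Let $U(x,y)$ be the set of variables in which the cells $x$ and $y$ differ. For nonempty $U\subset\Delta$, the number of unordered pairs with $U(x,y)=U$ is
$$\nu(U)=\tfrac12|\mathcal I|\prod_{\delta\in U}(I_\delta-1).$$
Let $c(U)$ be the number of components of the subgraph induced on $U$, and put $\mathcal U=\{U\mid c(U)\ge2\}$.

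We use Theorems 1, 3 and 6 of Hara *et al.* (2010). The fiber of $(x)+(y)$ has $2^{c(U)-1}$ elements, where $U=U(x,y)$. They are obtained by exchanging the levels of $x$ and $y$ on unions of components of $U$. A minimal Markov basis consists of a spanning tree in each such fiber, so its size is
$$\sum_{U\in\mathcal U}\bigl(1-2^{1-c(U)}\bigr)\nu(U). \tag{2.1}$$
A minimal invariant Markov basis has $c(U)-1$ orbits for each $U\in\mathcal U$. An orbit of primitive moves is determined by $U$ and the partition of $U$ into the exchanged part and the rest, and it has $\nu(U)/2$ elements.

We say that $j$ *splits* $U$ if $U$ misses $S_j$ and meets both $A_j$ and $B_j$. Equivalently, a pair with difference set $U$ admits a nontrivial $j$-swap. By Lemma 1(i), $U\in\mathcal U$ if and only if some $j$ splits $U$. Thus the largest members of $\mathcal U$ have $m-\kappa$ elements, where $\kappa=\min_j|S_j|$.

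## 3. Fibers with no margin equal to one

For $U\in\mathcal U$ let $j(U)$ be the largest index that splits $U$. Let $\mathcal M^1$ consist of the $j(U)$-swaps of all pairs $x,y$ with $U=U(x,y)\in\mathcal U$. A swap preserves $U(x,y)$ and is its own inverse. Hence $\mathcal M^1$ is a perfect matching in every fiber of sample size two with more than one element. It is invariant, with $|\mathcal U|$ orbits and $\frac12\sum_{U\in\mathcal U}\nu(U)$ moves.

**Theorem 1.** (i) *$\mathcal M^1$ connects every fiber with no margin equal to one.*

(ii) *Suppose that, for some $K$, a set $\mathcal M$ of moves of arbitrary degrees connects every fiber whose nonzero margins are all at least $K$. Then $|\mathcal M|\ge|\mathcal M^1|$. If $\mathcal M$ is invariant, it has at least $|\mathcal U|$ orbits.*

**Proof.** (i) Fix such a fiber. We prove by descending induction on $j$ that any two of its tables with the same $V_j$-marginal are connected by $\mathcal M^1$. This is trivial for $j=r$, and the case $j=1$ is the assertion.

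Assume it for some $j\ge2$. The $l$-swaps with $l>j$ preserve the $V_j$-marginal. By Lemma 1(i) it is therefore enough to connect $\mathbf n$ to $\mathbf n'$ when $\mathbf n'$ arises from a $j$-swap of two records $x,y$ of $\mathbf n$.

Modify $\mathbf n$ as follows, for $l=j+1,\dots,r$ in turn. Suppose that $x$ and $y$ currently agree on $S_l$ but not on $D_l$. The margin at $x_{D_l}$ is at least two, so a third record agrees with $x$ on $D_l$. Perform the $l$-swap of this record and $y$. This changes no record on $V_{l-1}$.

Call the resulting table $\tilde{\mathbf n}$. In it, for every $l>j$, if $x$ and $y$ agree on $S_l$, then they agree on $D_l$. Passing to the descendants of $D_l$, we see that they then agree on $B_l$. Hence no $l>j$ splits $U(x,y)$, and the $j$-swap of $x$ and $y$ is trivial or belongs to $\mathcal M^1$. Let $\tilde{\mathbf n}'$ be its result. The tables $\mathbf n,\tilde{\mathbf n}$ have the same $V_j$-marginal, and so do $\mathbf n',\tilde{\mathbf n}'$. The induction hypothesis connects both pairs.

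(ii) Let $U(x,y)\in\mathcal U$. The table $K(x)+K(y)$ is not alone in its fiber, so some move of $\mathcal M$ applies to it. One half of this move has support exactly $\{x,y\}$. A move has two halves, which gives $2|\mathcal M|\ge\sum_{U\in\mathcal U}\nu(U)$.

The set of variables taking more than one level is the same for the two halves of a move, and it is constant on orbits. We have just seen that every $U\in\mathcal U$ occurs as such a set. This gives the bound on orbits. □

For these fibers, then, one set of moves is optimal in both senses. Among full Markov bases, an invariant one is larger than a minimal one as soon as some $c(U)\ge3$.

***Example 1 (The complete independence model).*** Here $c(U)=|U|$. The set $\mathcal M^1$ exchanges the levels of two records in the last variable in which they differ, if we take a star as the clique tree. It has $2^m-m-1$ orbits, against $(m-2)2^{m-1}+1$ for a minimal invariant Markov basis.

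## 4. Fibers with positive margins

Following Kahle *et al.* (2014), we say that a set of moves has the *positive margins property* if it connects every fiber with positive margins. We say that it has the *large margins property* if, for some $K$, it connects every fiber whose margins are all at least $K$. Here $K$ may depend on the set and on the numbers of levels. Our lower bounds assume only this weaker property.

***Example 2 (Two-way tables).*** Wilson (1974) considered distinct tokens placed one on each vertex of a graph. One token is the blank, and a step exchanges the blank with a neighbor. All placements are mutually accessible if the graph is 2-connected, is not bipartite, and is neither a cycle of length at least four nor one exceptional graph of maximum degree three.

Take an $I_1\times I_2$ table with positive margins and $I_2\ge3$. Use the column entries of the records as vertices and the row entries as tokens, with one token of row $0$ as the blank. Join one vertex of column $0$ and one of column $1$ to all other vertices. Wilson's theorem shows that the fiber is connected by the $(I_1-1)(2I_2-3)$ primitive moves that use row $0$ and at least one of the columns $0,1$. For $20\times20$ tables these are $703$ of the $36\,100$ moves of the unique minimal Markov basis.

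From now on every variable has $I$ levels. The symbols $O$, $\Omega$ and $\Theta$ refer to $I\to\infty$ with $\mathcal G$ fixed. By (2.1), a minimal Markov basis has $\Theta(I^{2m-\kappa})$ moves.

### 4.1. Closed sets of cells

A set $Z\subset\mathcal I$ is *covering* if it projects onto $\mathcal I_D$ for every clique $D$. It is *$\mathcal M$-closed* if, whenever one half of a move of $\mathcal M$ is supported in $Z$, so is the other. The next lemma is a combinatorial form of the primary decomposition criteria of Diaconis *et al.* (1998) and Kahle *et al.* (2014).

**Lemma 2.** *$\mathcal M$ has the large margins property if and only if it generates the lattice of integer arrays with zero margins and $\mathcal I$ is the only covering $\mathcal M$-closed set.*

**Proof.** Write $\mathbf 1_Z$ for the indicator table of $Z$ and $\mathbf 1=\mathbf 1_{\mathcal I}$. Suppose that $\mathcal M$ has the property with constant $K$. It connects $K\mathbf 1+\mathbf z^+$ to $K\mathbf 1+\mathbf z^-$ for every move $\mathbf z$, so it generates the lattice. Let $Z$ be covering and closed. The fiber of $K\mathbf 1_Z$ is connected, so all its tables are supported in $Z$. Lemma 1(ii) gives $Z=\mathcal I$.

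Conversely, assume the two conditions. By the first there is $T\ge1$ such that $\mathcal M$ connects $T\mathbf 1+\mathbf z^+$ to $T\mathbf 1+\mathbf z^-$ for every primitive move $\mathbf z$. Let $d$ be the largest degree in $\mathcal M$.

Suppose that a table has frequency at least $2dt$ throughout a covering set $Z\ne\mathcal I$. Some $\mathbf z\in\pm\mathcal M$ has $\mathbf z^+$, but not $\mathbf z^-$, supported in $Z$. Subtracting $\mathbf z$ a total of $t$ times gives a table with frequency at least $t$ throughout a strictly larger set. Hence a table with frequency at least $T'=(2d)^{|\mathcal I|}T$ on a covering set is connected to a table that is at least $T\mathbf 1$.

Now let $\mathbf z$ be primitive, and let $\mathbf n_0$ be a table such that $\mathbf n_0+\mathbf z^+$ has all margins at least $|\mathcal I|T'+2$. The cells where $\mathbf n_0$ is at least $T'$ form a covering set, so $\mathbf n_0$ is connected to some $\mathbf n_1\ge T\mathbf 1$. Consecutive tables in the sequence
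$$\mathbf n_0+\mathbf z^+,\quad \mathbf n_1+\mathbf z^+,\quad \mathbf n_1+\mathbf z^-,\quad \mathbf n_0+\mathbf z^-$$
are therefore connected. Lemma 1(i) finishes the proof. □

Let $\omega<m$ be the largest size of a clique. The lattice has rank at least $I^m-rI^\omega$, so the large margins property implies
$$|\mathcal M|=\Omega(I^m). \tag{4.1}$$

### 4.2. A lower bound for moves of arbitrary degree

Let $W$ be the intersection of all cliques, let $w=|W|$, and define
$$e_-=\max\{m,\ 2m-2\omega+w\}.$$

**Theorem 2.** *Every set of moves with the large margins property has $\Omega(I^{e_-})$ elements.*

**Proof.** Assume $I>r$, and put $\lambda=\lceil I^{2(m-\omega)}/r^2\rceil-1\ge1$. By (4.1) and Lemma 2, it suffices to construct a covering closed set $Z\ne\mathcal I$ under the assumption $2|\mathcal M|<\lambda I^w$.

For $u\in\mathcal I_W$ call $\{x\mid x_W=u\}$ the *stratum* $u$. If $W=\varnothing$ there is a single stratum. Since $W$ lies in every clique, the restriction of a move to a stratum is zero or a move. Thus the two halves of a move meet the same strata, and each has at least two cells in every stratum that it meets.

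A move of high degree may meet many strata, so we first distribute the $2|\mathcal M|$ halves among the strata. Let $\sigma(\mathbf h)$ be the set of strata met by a half $\mathbf h$. For $X\subset\mathcal I_W$ put
$$f(X)=\#\{\mathbf h\mid\sigma(\mathbf h)\subset X\}-\lambda|X|,$$
and fix $X$ maximizing $f$. Since $f(\mathcal I_W)<0=f(\varnothing)$, we have $X\ne\mathcal I_W$.

Call $\mathbf h$ *outer* if $\sigma(\mathbf h)\not\subset X$. Let $\mathcal H$ be any family of outer halves, and let $Y=\bigcup_{\mathbf h\in\mathcal H}\sigma(\mathbf h)\setminus X$. Then
$$f(X)\ge f(X\cup Y)\ge f(X)+|\mathcal H|-\lambda|Y|,$$
so $|\mathcal H|\le\lambda|Y|$. By Hall's marriage theorem we can assign each outer half $\mathbf h$ to a stratum in $\sigma(\mathbf h)\setminus X$ so that no stratum receives more than $\lambda$ halves.

Fix $u\notin X$. For every clique $D$ and every $i_D\in\mathcal I_D$ extending $u$, draw a cell uniformly from those with $D$-part $i_D$, with all draws independent. Let $Z_u$ be the set of cells drawn. A given cell of the stratum can result from $r$ draws, from each with probability at most $I^{-(m-\omega)}$. Two distinct cells must result from distinct draws, so both lie in $Z_u$ with probability at most $r^2I^{-2(m-\omega)}<1/\lambda$. We can therefore fix $Z_u$ so that every half assigned to $u$ has a cell in the stratum $u$ outside $Z_u$.

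Let $Z$ be the union of the strata in $X$ and the sets $Z_u$, $u\notin X$. It is covering by construction. No outer half is supported in $Z$. If a half is not outer, both halves of its move are supported in $Z$. Hence $Z$ is closed. Finally $|Z_u|\le rI^{\omega-w}<I^{m-w}$, so $Z\neq\mathcal I$. □

### 4.3. A small subset of Dobra's basis

Given an integer $L\ge1$, call the levels $0,\dots,L-1$ *low* and the others *high*. For a cell or marginal cell $x$, let $H(x)$ be the set of variables at which it is high. The *weight* of a table is the number of pairs $(\delta,a)$ such that $a$ is high and some record has level $a$ at $\delta$. It is constant on fibers, so we may define the weight of a move as that of either half. Put
$$\mathcal M(e,L)=\{\text{nontrivial swaps of weight at most }e\}.$$
Once its high levels are chosen, only boundedly many possibilities remain for a swap. Hence $|\mathcal M(e,L)|=O(I^e)$ for fixed $e$ and $L$.

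For a subset $P$ of a clique, let $V(P)$ be the union of the cliques containing $P$. Define
$$e_+=\max\Bigl\{m,\ \max_{D\ne D',\ P\subset D\cap D'}\bigl(m+|P|+|V(P)|-|D|-|D'|\bigr)\Bigr\},$$
where $D$ and $D'$ range over the cliques.

In this subsection we take $L=2^m+3$, and we call a swap *allowed* if it is trivial or lies in $\mathcal M(e_+,L)$. If $I\le L$, every swap is allowed, so we assume $I>L$. The following observation is used repeatedly.

(∗) A $j$-swap is allowed if, before or after it, one of its two records is low outside $S_j$.

Indeed, all high levels of the pair then occur in the other record, so the weight is at most $m$.

The main task is to produce such a record with any prescribed $S_j$-part. Renumber the variables so that each $V_j$ is an initial segment of $\{1,\dots,m\}$, and put $\rho(P)=\sum_{\delta\in P}2^{m-\delta}$.

**Lemma 3.** *Let a table have positive margins, and let $t$ of its records be declared frozen. Let $j\ge2$ and $s\in\mathcal I_{S_j}$ satisfy $t+\rho(H(s))<L$. Then a sequence of allowed swaps, none involving a frozen record, produces an unfrozen record that equals $s$ on $S_j$ and is low outside $S_j$.*

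**Proof.** Put $P=H(s)$ and $V=V(P)$. We use induction on $\rho(P)$, simultaneously for all $j$ and $t$.

Since $t<L$, there is a cell $g$ with $g_{S_j}=s$ whose level at each $\delta\notin S_j$ is low and differs from that of every frozen record. Thus $H(g)=P$. The margins are positive and no clique is contained in $S_j$. So at every stage, and for every clique $D$, some record agrees with $g$ on $D$, and no such record is among the $t$ frozen ones.

Let $E_1,\dots,E_k$ be the cliques containing $P$, in increasing order of index. They form a subtree $\mathcal T_P$ whose top is $E_1$. Every variable of $V\setminus E_1$ occurs only in proper descendants of $E_1$. It is therefore larger than every variable of $E_1$.

*Cleaning.* Let $x$ be a record that agrees with $g$ on $E_1$. We claim that $x$ can be made low outside $V$ without being changed on $V$.

Consider an edge of the clique tree with exactly one end in $\mathcal T_P$, and let $S_l$ be its separator. Let $C$ be whichever of $A_l,B_l$ lies on the side away from $\mathcal T_P$. The sets $C$ obtained from these edges partition $\Delta\setminus V$, and we treat them one at a time. When $P=\varnothing$ there are no such edges, so this case makes no use of the induction hypothesis.

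We have $S_l\subset V$. Also $P\not\subset S_l$, because the other end of the edge does not contain $P$. Put $P'=H(x)\cap S_l$. Since $H(x)\cap E_1=P$, the set $P'$ omits some $\delta\in P$, and $P'\setminus P\subset V\setminus E_1$ consists of variables larger than $\delta$. Hence
$$\rho(P')\le\rho(P)-2^{m-\delta}+\sum_{\delta'>\delta}2^{m-\delta'}<\rho(P).$$
Freeze $x$ temporarily as well. As $t+1+\rho(P')<L$, the induction hypothesis provides an unfrozen record that agrees with $x$ on $S_l$ and is low elsewhere. Exchange its $C$-part with that of $x$. This is allowed by (∗), makes $x$ low on $C$, and changes $x$ nowhere else. The claim follows. After cleaning,
$$|H(x)|\le|P|+|V|-|E_1|. \tag{4.2}$$

*Extension.* Take a record $x$ that agrees with $g$ on $E_1$, and clean it. Suppose that $x$ has been cleaned and agrees with $g$ on $E_1,\dots,E_{i-1}$, but not on $E_i=D_l$. Take a record $y$ that agrees with $g$ on $E_i$. The parent of $E_i$ is one of $E_1,\dots,E_{i-1}$, so $x$ and $y$ agree on $S_l$.

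The high levels of $y$ inside $E_i$ are those of $g$, and they also occur in $x$. By (4.2), the pair has weight at most
$$|H(x)|+m-|E_i|\le m+|P|+|V|-|E_1|-|E_i|\le e_+ .$$
So the $l$-swap of $x$ and $y$ is allowed. It makes $x$ agree with $g$ on $E_i$. It leaves $x$ unchanged on $V_{l-1}$, which contains $E_1,\dots,E_{i-1}$. Clean $x$ again and continue.

In the end $x$ agrees with $g$ on $V\supset S_j$ and is low outside $V$, as required. □

**Theorem 3.** *The set $\mathcal M(e_+,2^m+3)$, which has $O(I^{e_+})$ elements, has the positive margins property.*

**Proof.** By Lemma 1(i) it suffices to imitate an arbitrary $j$-swap in a table with positive margins. Write its two records as $(a,s,b)$ and $(a',s,b')$, according to the partition $A_j,S_j,B_j$, and freeze them. Apply Lemma 3, freeze the record obtained, and apply the lemma again. This is possible since $3+\rho(H(s))\le2^m+2<L$. We obtain two further records $(\alpha,s,\beta)$ and $(\alpha',s,\beta')$ that are low outside $S_j$.

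List the $B_j$-parts attached to $a,a',\alpha,\alpha'$, in this order, and perform five $j$-swaps:
$$\begin{aligned}(b,b',\beta,\beta')&\to(\beta,b',b,\beta')\to(\beta,\beta',b,b')\to(b',\beta',b,\beta)\\&\to(b',b,\beta',\beta)\to(b',b,\beta,\beta').\end{aligned}$$
Each is allowed by (∗). Together they carry out the desired swap and restore the two auxiliary records. The preparatory swaps did not involve the two original records, so we can now undo them in reverse order. □

The device of preparing, exchanging and undoing is standard for sliding puzzles (see, e.g., Proposition 2.2 of Milojević (2022)). We now compare the two bounds.

**Theorem 4.** (i) *For every $\mathcal G$ we have $e_+\le2m-\kappa-2$. Thus the positive margins property can be achieved with $O(I^{-2})$ times as many moves as a minimal Markov basis has.*

(ii) *Suppose that all cliques have size $\omega$. Then the least size of a set of moves with the positive margins property is*
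$$\Theta\bigl(I^{\max\{m,\ 2m-2\omega+w\}}\bigr).$$
*The same holds for the large margins property, and in both cases the order is attained by primitive moves.*

**Proof.** (i) Every clique strictly contains the separator of an incident edge of the clique tree. So distinct cliques $D,D'$ satisfy $|D\cup D'|\ge\kappa+2$. For $P\subset D\cap D'$ this gives
$$m+|P|+|V(P)|-|D|-|D'|\le2m-|D\cup D'|\le2m-\kappa-2 .$$
It also gives $m\ge\kappa+2$, that is, $m\le2m-\kappa-2$.

(ii) By Theorems 2 and 3 we need only show $e_+\le e_-$. This follows from
$$|P|+|V(P)|\le w+m, \tag{4.3}$$
which we prove by the argument of Hajnal (1965) on maximum cliques. Let $X$ and $Y$ be the intersection and the union of a nonempty family of cliques, and let $D$ be another clique. The set $X\cup(D\cap Y)$ is complete, so
$$|X\setminus D|+|D\cap Y|\le\omega=|D|.$$
Hence $|X\setminus D|\le|D\setminus Y|$, and adding $D$ to the family does not decrease $|X|+|Y|$. Starting from the cliques that contain $P$ and adding all the others, we obtain (4.3). □

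***Example 3 (Models with cliques of equal size).*** The table lists exponents of $I$.

| Model | Minimal Markov basis | Optimum for positive margins |
|---|---|---|
| Complete independence | $2m$ | $2m-2$ |
| Star, $m\ge3$ | $2m-1$ | $2m-3$ |
| Tree other than a star | $2m-1$ | $2m-4$ |
| Markov chain of order $k\le m-2$ | $2m-k$ | $\max\{m,\,2m-2k-2\}$ |
| Two disjoint cliques of size $m/2$ | $2m$ | $m$ |

For the path on four vertices, a minimal Markov basis has $\Theta(I^7)$ moves. All fibers with positive margins are connected by $\Theta(I^4)$ moves, which is the order of a lattice basis.

### 4.4. The exponent of a general decomposable model

For cliques of unequal size, $e_-$ and $e_+$ may differ. We show that, for large margins and bounded degree, truncating Dobra's basis by weight is still optimal.

In this subsection $L=1$, so that only the level $0$ is low. Let $e(\mathcal G)$ be the least integer $e\ge m$ such that $\mathcal M(e,1)$ has the large margins property for every $I\ge2$. It exists because $\mathcal M(2m,1)$ contains all nontrivial swaps.

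**Theorem 5.** *Fix $d\ge2$. The least size of a set of moves of degree at most $d$ with the large margins property is $\Theta(I^{e(\mathcal G)})$. The integer $e(\mathcal G)$ does not depend on $d$ and satisfies $e_-\le e(\mathcal G)\le e_+$.*

**Proof.** Write $e=e(\mathcal G)$. The upper bound holds by definition. If $e=m$, the lower bound is (4.1), so let $e>m$.

We first note that $\mathcal M(m,1)$ generates the lattice of Lemma 2. For fixed $j$ and $s\in\mathcal I_{S_j}$, the array
$$\mathbf z_{a,b}=(a,s,b)+(0,s,0)-(a,s,0)-(0,s,b)$$
is zero or belongs to $\mathcal M(m,1)$. Every $j$-swap has the form $\mathbf z_{a,b}+\mathbf z_{a',b'}-\mathbf z_{a,b'}-\mathbf z_{a',b}$, and swaps generate the lattice.

By the minimality of $e$, there is a number $q$ of levels for which $\mathcal M(e-1,1)$ lacks the large margins property. This set contains $\mathcal M(m,1)$. Lemma 2 therefore gives a proper subset $Z_0$ of $\{0,\dots,q-1\}^m$ that is covering and $\mathcal M(e-1,1)$-closed.

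Now let $I\ge q$, and let $\mathcal M$ be any set of moves of degree at most $d$ with
$$|\mathcal M|<\Bigl(\frac{I}{dmq}\Bigr)^{e}.$$
Independently for each variable, choose a uniformly random sequence of $q-1$ distinct levels. Send them to $1,\dots,q-1$, and send all other levels to $0$. This defines a coordinatewise surjection $\pi:\mathcal I\to\{0,\dots,q-1\}^m$, which acts on tables record by record.

A move $\mathbf z\in\mathcal M$ involves at most $dm$ pairs of a variable and a level. Any given $e$ of these all receive nonzero images with probability at most $(q/I)^e$. So $\pi(\mathbf z^+)$ has weight at least $e$ with probability at most $(dmq/I)^e$. We can thus fix $\pi$ such that $\pi(\mathbf z^+)$ has weight at most $e-1$ for every $\mathbf z\in\mathcal M$.

The tables $\pi(\mathbf z^+)$ and $\pi(\mathbf z^-)$ have the same margins, so they are connected by swaps. Every table on the way has weight at most $e-1$, so the nontrivial swaps used lie in $\mathcal M(e-1,1)$. It follows that if one of the two tables is supported in $Z_0$, so is the other. Hence $\pi^{-1}(Z_0)$ is $\mathcal M$-closed. It is also covering and proper, so $\mathcal M$ lacks the large margins property. This proves the lower bound.

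The inequalities for $e(\mathcal G)$ now follow from Theorems 2 and 3. □

### 4.5. Invariant subbases

By (2.1) and the orbit count following it, a minimal invariant Markov basis is at most $m-1$ times as large as a minimal one. In Theorem 1 invariance costs nothing. For positive margins its cost can be unbounded. The proof uses an orthogonal array, as did Kahle *et al.* (2014) to obtain isolated tables in non-decomposable models.

**Theorem 6.** *An invariant set of primitive moves with the large margins property has $\Omega(I^{2m-\omega+1})$ elements. If all cliques have size $\omega$, this exceeds the optimum of Theorem 4(ii) by a factor $\Omega(I^2)$.*

**Proof.** Fix a prime $q\ge m$ and let $I\ge q$. Let $Z$ consist of the cells congruent modulo $q$ to $(f(1),\dots,f(m))$ for some polynomial $f$ over $\mathrm{GF}(q)$ of degree less than $\omega$. By interpolation $Z$ is covering, and it is proper because $\omega<m$.

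By Lemma 2, some move of the set has a half $(x)+(y)$ supported in $Z$, while its other half is not. If $x\equiv y\pmod q$, the cells of the other half would be congruent to $x$ and would lie in $Z$. So $x$ and $y$ come from different polynomials, and $U=U(x,y)$ has at least $m-\omega+1$ elements. The orbit of this move has $\nu(U)/2=I^m(I-1)^{|U|}/4$ elements, which proves the first assertion.

The second follows because $w<\omega<m$ implies $2m-\omega+1\ge e_-+2$. □

For complete independence, trees and Markov chains we have $\kappa=\omega-1$. In these models an invariant set of primitive moves with the positive margins property is as large as a minimal Markov basis, up to a constant factor.

## 5. Concluding remarks

We have measured how far the minimal Markov bases of decomposable models can be reduced when ones or zeros are excluded from the margins. Two questions remain open for cliques of unequal size. We have no formula for $e(\mathcal G)$, and the proof of Theorem 5 gives no algorithm for it, because it does not bound $q$. We also do not know whether the order $I^{e(\mathcal G)}$ is always attained with the positive margins property, or whether moves of unbounded degree can improve on it.

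Our results concern connectivity only. The constant in Theorem 3 grows quickly with $m$, and Example 2 suggests that it can be much reduced. A chain with fewer moves may also mix more slowly, and it would be useful to know how the number of moves trades against the mixing time.
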